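# Sharp dominated concentration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the one-sided variance proxy of a function of independent variables is dominated by a weakly self-bounded function. We find the optimal exponent for the upper tail. We also bound the lower tail, with and without a condition on the increments, with optimal leading constants in both cases. This sharpens a theorem of Maurer and removes its side conditions. We then dispense with self-boundedness: the exponential and polynomial moments of an arbitrary dominating function control both tails.

*Key words:* Concentration inequalities, entropy method, self-bounded functions

## 1. Introduction

Let $\mu=\otimes_1^n\mu_k$ be a product probability on a product $\mathbf\Omega=\prod_1^n\Omega_k$ of standard Borel spaces, with expectation $\mathbb E$. All functions on $\mathbf\Omega$ are real and bounded. If $\mathbf x_{z,k}$ stands for $\mathbf x$ with its $k$-th coordinate changed to $z$, we set

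$$\Delta_kF(\mathbf x)=F(\mathbf x)-\inf_{z\in\Omega_k}F(\mathbf x_{z,k}),\qquad DF=\sum_k(\Delta_kF)^2 .$$

A function $G$ with $DG\le aG$ is called weakly self-bounded. Self-bounding conditions and their tail estimates are studied by Maurer (2006), Boucheron et al (2009) and Crowley and Esnaola (2025). Maurer (2010) showed that $G$ passes on its concentration to functions which it dominates.

**Theorem 1** (Maurer). *Let $a\ge1$, $0\le F\le G$, $DF\le aG$ and $DG\le aG$. For $t>0$,*

$$\Pr\{F-\mathbb EF>t\}\le\exp\left(\frac{-t^2}{4a\mathbb EG+3at/2}\right).$$

*If also $\Delta_kF\le1$ for every $k$, then $\Pr\{\mathbb EF-F>t\}\le\exp(-t^2/(4a\mathbb EG+at))$.*

Related results of the entropy method include the exponential inequalities of Bobkov and Götze (1999) and Boucheron et al (2003), the two-level bounds of Sambale and Sinulis (2019), and the moment inequalities of Boucheron et al (2005) and Adamczak et al (2020). Where these works use one-sided differences, $DF$ governs the upper tail, while the lower tail calls for further information, such as control of the increments or of $D(-F)$. The latter can be far larger than $DF$: if $F$ counts the ones in a binary string, then $DF=F$ and $D(-F)=n-F$.

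Our first main result keeps only the two domination hypotheses of Theorem 1.

**Theorem 2.** *Let $a>0$, $DF\le aG$ and $DG\le aG$. Then the following hold for $t>0$.*

*(i)*
$$\Pr\{F-\mathbb EF>t\}\le\exp\left(-\frac2a\left(\sqrt{\mathbb EG+t}-\sqrt{\mathbb EG}\right)^2\right)\le\exp\left(\frac{-t^2}{2a\mathbb EG+at}\right).$$

*(ii)*
$$\Pr\{\mathbb EF-F>t\}\le\exp\left(\frac{-t^2}{4a\mathbb EG+at}\right).$$

*(iii) If $\Delta_kF\le b$ for every $k$, then*
$$\Pr\{\mathbb EF-F>t\}\le\exp\left(\frac{-t^2}{2a\mathbb EG+\max\{a,b\}\,t}\right).$$

Under the hypotheses of Theorem 1 both denominators thus become $2a\mathbb EG+at$. The lower tail bound of that theorem remains true when the conditions $a\ge 1$, $0\le F\le G$ and $\Delta_kF\le1$ are all dropped. The bounds are sharp in the following sense.

**Proposition 3.** *(i) For any $u>0$ and $\theta>1$ the first bound in Theorem 2 (i), with its exponent multiplied by $\theta$, fails at $t=u\,\mathbb EG$ for some pair satisfying all hypotheses of Theorem 1.*

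*(ii) A lower tail bound $\exp(-t^2/(c_1a\mathbb EG+c_2at))$ with positive absolute constants requires $c_1\ge4$ under the hypotheses of Theorem 2 (ii). It requires $c_1\ge2$ even under all hypotheses of Theorem 1.*

We do not claim that the coefficients of $t$ in the lower tail bounds are optimal.

Our second main result shows that, up to absolute constants, the dominating function needs no structure at all.

**Theorem 4.** *For every $F:\mathbf\Omega\to\mathbb R$,*

*(i) $\ \mathbb Ee^{F}\;\mathbb Ee^{-F}\le\mathbb Ee^{13DF}$;*

*(ii) $\ \|F-\mathbb EF\|_p\le C_0\sqrt p\,\|\sqrt{DF}\|_p$ for all $p\ge2$, where $C_0$ is an absolute constant.*

Applying (i) to $|\beta|F$, and Jensen's inequality to one of the factors, we see that $DF\le G$ by itself implies

$$\mathbb Ee^{\beta(F-\mathbb EF)}\le\mathbb Ee^{13\beta^2G}\quad\text{for all }\beta\in\mathbb R .$$

The new content of Theorem 4 concerns downward deviations. For upward deviations such bounds are known with better constants (Boucheron et al, 2003, 2005). For $\|(F-\mathbb EF)_-\|_p$, Theorem 4 of Boucheron et al (2005) has an additional term of order $p\,\|\max_k\Delta_kF\|_p$, which (ii) removes.

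Theorem 2 (i) needs no new tool. It comes from a more economical use of the decoupling in Boucheron et al (2003) and Maurer (2010). For the lower tails we differentiate a free energy while both the temperature and the function vary, as in Gross (1975). In Theorem 2 the functions move along sup-convolutions for the Hamming distance, a device suggested by the Hamilton–Jacobi method of Bobkov et al (2001). In Theorem 4 we use negative norms along the resampling semigroup, familiar from reverse hypercontractivity (Mossel et al, 2013).

The empirical bounds of Maurer (2010, Corollary 3) also have a version without side conditions.

**Corollary 5.** *Let $a>0$, $DF\le aG$, $DG\le aG$ and $\delta\in(0,1)$. Each of the inequalities*

$$F-\mathbb EF\le\sqrt{2aG\ln(2/\delta)}+4a\ln(2/\delta),\qquad \mathbb EF-F\le\sqrt{4aG\ln(2/\delta)}+6a\ln(2/\delta)$$

*holds with probability at least $1-\delta$.*

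For an example in which the side conditions of Theorem 1 generally fail, take independent vectors $X_1,\dots,X_n$ in the unit ball of a separable real Hilbert space. Let $\mathcal M$ be a finite set of symmetric $n\times n$ matrices with zero diagonal and operator norm at most one. Consider the following functions of the Gram matrix:

$$Z=\max_{M\in\mathcal M}\sum_{i,j}M_{ij}\langle X_i,X_j\rangle,\qquad Y=\max_{M\in\mathcal M}\sum_i\Big\|\sum_jM_{ij}X_j\Big\|^2 .$$

**Theorem 6.** *For $t>0$,*

$$\Pr\{Z-\mathbb EZ>t\}\le\exp\left(\frac{-t^2}{32\mathbb EY+16t}\right),\qquad\Pr\{\mathbb EZ-Z>t\}\le\exp\left(\frac{-t^2}{64\mathbb EY+16t}\right).$$

For random signs, a two-sided bound of this kind with unspecified constants is due to Talagrand (1996), and an explicit upper tail bound to Boucheron et al (2003).

## 2. Proofs

After four lemmas we prove Theorem 2 and its optimality, then Theorem 4, and lastly the two applications. As in Maurer (2010), we take the measurability of infima and suprema for granted.

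For a function $U$ put $\mathbb E_Uf=\mathbb E[fe^U]/\mathbb Ee^U$. The relative entropy of this tilted measure with respect to $\mu$ is $S(U)=\mathbb E_UU-\ln\mathbb Ee^U$. We use the identity

$$\frac d{d\beta}\left(\frac1\beta\ln\mathbb Ee^{\beta U}\right)=\frac{S(\beta U)}{\beta^2}\tag{1}$$

and the standard decoupling inequality for probability measures $\pi,\pi_0$,

$$\int f\,d\pi\le KL(\pi,\pi_0)+\ln\int e^fd\pi_0 .\tag{2}$$

Let $\psi(x)=e^{-x}+x-1$ and $g(x)=\psi(x)/x^2$, with $g(0)=1/2$. Then $g$ is positive and decreasing. The inequality of Massart (2000), see also Maurer (2012, (3.4)), states that for any product measure

$$S(U)\le\sum_k\mathbb E_U\,\psi(U-U_k)\tag{3}$$

whenever each $U_k$ does not depend on the $k$-th coordinate.

**Lemma 7.** *If $\Delta_kV\le x$ for all $k$, then*
$$S(U-V)\le\mathbb E_{U-V}\left[\tfrac12DU+g(-x)DV\right].$$

*Proof.* Apply (3) to $U-V$, choosing the difference of the infima of $U$ and of $V$ over the $k$-th coordinate. The argument of $\psi$ is then $\Delta_kU-\Delta_kV$. For $u\ge0$ and $0\le v\le x$ we have $\psi(u-v)\le\max\{\psi(u),\psi(-v)\}\le u^2/2+g(-x)v^2$. □

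Let $d$ be the Hamming distance. For $\alpha>0$ define

$$F_\alpha(\mathbf x)=\sup_{\mathbf y}\big(F(\mathbf y)-\alpha d(\mathbf x,\mathbf y)\big)=\max_{0\le j\le n}\Big(\sup_{d(\mathbf x,\mathbf y)\le j}F(\mathbf y)-\alpha j\Big),\tag{4}$$

and let $N^F_\alpha(\mathbf x)$ be the least maximizing integer $j$. Clearly $F\le F_\alpha\le\sup F$ and $\Delta_kF_\alpha\le\alpha$. If $\Delta_kF\le\alpha$ for all $k$, then $F_\alpha=F$. The next lemma shows how domination is inherited by these envelopes.

**Lemma 8.** *If $DF\le G$, then for all $\alpha,L>0$*

$$DF_\alpha+(\alpha^2-L)N^F_\alpha\le G_L .$$

*Proof.* Fix $\mathbf x$ and $\varepsilon\in(0,\alpha)$, and put $j=N_\alpha^F(\mathbf x)$. Choose $\mathbf y$ with $d(\mathbf x,\mathbf y)\le j$ and $F(\mathbf y)-\alpha j>F_\alpha(\mathbf x)-\varepsilon$. Since $\varepsilon<\alpha$, this forces $d(\mathbf x,\mathbf y)=j$.

If $x_k=y_k$, then $F_\alpha(\mathbf x_{z,k})\ge F(\mathbf y_{z,k})-\alpha j$ for all $z$. Hence $\Delta_kF_\alpha(\mathbf x)\le\Delta_kF(\mathbf y)+\varepsilon$.

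If $x_k\ne y_k$, then $F_\alpha(\mathbf x_{z,k})\ge F(\mathbf y)-\alpha j$ for all $z$, so $\Delta_kF_\alpha(\mathbf x)\le\varepsilon$. In this case also $F_\alpha(\mathbf x)\ge F(\mathbf y_{x_k,k})-\alpha(j-1)$, which gives $\alpha\le\Delta_kF(\mathbf y)+\varepsilon$.

There are $j$ indices of the second kind, so

$$DF_\alpha(\mathbf x)+\alpha^2j\le n\varepsilon^2+\sum_k(\Delta_kF(\mathbf y)+\varepsilon)^2=DF(\mathbf y)+O(\varepsilon),$$

uniformly in $\mathbf y$. Now use $DF(\mathbf y)\le G(\mathbf y)\le G_L(\mathbf x)+Lj$ and let $\varepsilon\to0$. □

The remaining two lemmas are calculus.

**Lemma 9.** *For $x>0$ the function $\varphi(x)=1/(1-e^{-x})-1/x$ satisfies*

$$\varphi'\le\frac1{12},\qquad0\le\varphi-\frac12\le\min\left\{\frac12,\frac x{12}\right\},\qquad\varphi+x\varphi'=g(-x)(1-x^2\varphi').$$

*Proof.* The inequality $\varphi\le1$ is equivalent to $e^x-1\ge x$. The other inequalities follow termwise from the expansion $\varphi(x)=\frac12+\sum_{j\ge1}2x/(x^2+4\pi^2j^2)$. Since $1-x^2\varphi'=x^2e^x/(e^x-1)^2$, both sides of the identity equal $e^x(e^x-1-x)/(e^x-1)^2$. □

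**Lemma 10.** *For $\varepsilon\in(0,1)$ let $\chi(\varepsilon)=(1-\varepsilon)^2/(\varepsilon\ln^2\varepsilon)$. Then $\int_0^1\chi=2\ln2$, and for $q\ge1$, $\ell>0$ and $1\le Q\le e^{q\ell}$,*

$$(1-e^{-\ell})(Q-1)\le q^2\chi(\varepsilon)\,\ell^2\,(1-\varepsilon+\varepsilon Q).$$

*Proof.* Substitution, integration by parts and Frullani's formula give

$$\int_0^1\chi=\int_0^\infty\frac{(1-e^{-x})^2}{x^2}\,dx=2\int_0^\infty\frac{e^{-x}-e^{-2x}}x\,dx=2\ln2 .$$

Let $r(x)=(1-e^{-x})(e^x-1)/x^2=(2\sinh(x/2)/x)^2$. This function increases, while $e^{-x}r(x)=((1-e^{-x})/x)^2$ decreases. With $x=q\ell\ge\ell$, monotonicity in $Q$ yields

$$\frac{(1-e^{-\ell})(Q-1)}{x^2(1-\varepsilon+\varepsilon Q)}\le\frac{r(x)}{1-\varepsilon+\varepsilon e^x}\le\min\left\{r(x),\frac{e^{-x}r(x)}\varepsilon\right\}\le r\left(\ln\frac1\varepsilon\right)=\chi(\varepsilon).\qquad□$$

Both lower tail bounds of Theorem 2 come from the following estimate.

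**Proposition 11.** *Suppose that $DF\le G$, $DG\le G$ and $\Delta_kF\le b$ for all $k$, where $b>0$. For $0<\beta<\nu\le2$ set*

$$w=\frac1{(1-\beta/\nu)(1-\nu\beta/12)},\qquad C=\frac{\beta(1+w)}4+\beta w\min\left\{\frac12,\frac{b\beta}{12}\right\}.$$

*If $C\le2/(\nu-\beta)$, then $\ln\mathbb Ee^{\beta(\mathbb EF-F)}\le\beta C\,\mathbb EG$.*

*Proof.* Put $\kappa=1/(\nu-\beta)$ and $L(\lambda)=1+1/(\kappa\lambda)$. Let $\alpha(\lambda)$ solve

$$\alpha'=\gamma\,(\alpha^2-L),\qquad\alpha(\beta)=b,\qquad\text{where }\gamma(\lambda)=g(-\lambda\alpha(\lambda)).$$

As $\lambda$ decreases from $\beta$, the solution moves towards $\sqrt L$, which exceeds one and grows. Hence $\min\{b,1\}\le\alpha\le\max\{b,\sqrt L\}$, and the solution exists on all of $(0,\beta]$.

We first show that

$$J(\lambda):=\int_\lambda^\beta(1+\kappa r)\gamma(r)\,dr\le C\quad\text{for }0<\lambda\le\beta.\tag{5}$$

Let $R(\lambda)=\lambda(\varphi(\lambda\alpha)-1/2)\ge0$. By Lemma 9, with $x=\lambda\alpha$,

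$$\tfrac12+R'=\varphi(x)+x\varphi'(x)+\lambda^2\varphi'(x)\gamma(\alpha^2-L)=\gamma\big(1-L\lambda^2\varphi'(x)\big)\ge\gamma\,(1-\nu\lambda/12),$$

because $L\lambda^2=\lambda(\lambda+\nu-\beta)\le\nu\lambda$. The function $W(r)=(1+\kappa r)/(1-\nu r/12)$ is increasing and convex on $[0,\beta]$, with $W(0)=1$ and $W(\beta)=w$. Integrating by parts and discarding nonpositive terms, we get

$$J(\lambda)\le\int_\lambda^\beta W\left(\tfrac12+R'\right)\le\frac12\int_0^\beta W+wR(\beta)\le\frac{\beta(1+w)}4+wR(\beta).$$

Lemma 9 bounds $R(\beta)$ by $\beta\min\{1/2,b\beta/12\}$, and (5) follows.

Now define

$$c=\frac J{1+\kappa\lambda},\qquad\theta=\frac{\kappa c}{1+\kappa\lambda},\qquad U_\lambda=F_{\alpha(\lambda)}-c(\lambda)\,G_{L(\lambda)}.$$

Direct computation gives $-c'=\gamma+\theta$ and $-cL'=\theta(L^2-L)$. Since $J\le C\le2\kappa$, we also have $\theta\ge c^2/2$.

By (4), at each point of $\mathbf\Omega$ both envelopes are maxima of $n+1$ continuously differentiable functions of $\lambda$. They are locally Lipschitz in $\lambda$, uniformly on $\mathbf\Omega$. Where such a maximum is differentiable, its derivative is that of any maximizing term. So for almost every $\lambda$

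$$\begin{aligned}\partial_\lambda U_\lambda&=-\alpha'N^F_\alpha-c'G_L+cL'N^G_L\\&=\gamma\left(G_L-(\alpha^2-L)N_\alpha^F\right)+\theta\left(G_L-(L^2-L)N_L^G\right)\\&\ge\gamma\,DF_\alpha+\frac{c^2}2DG_L .\end{aligned}$$

Here Lemma 8 was applied to the pairs $(F,G)$ and $(G,G)$.

The function $\Psi(\lambda)=-\lambda^{-1}\ln\mathbb Ee^{-\lambda U_\lambda}$ is locally Lipschitz. By Fubini's theorem and (1), almost everywhere

$$\Psi'(\lambda)=\mathbb E_{-\lambda U_\lambda}[\partial_\lambda U_\lambda]-\lambda^{-2}S(-\lambda U_\lambda).$$

This is nonnegative by Lemma 7, applied to $\lambda cG_L$ and $\lambda F_\alpha$ with $x=\lambda\alpha$. So $\Psi$ is nondecreasing.

At $\lambda=\beta$ we have $U_\beta=F$. For small $\lambda$ we have $G_L=G\ge0$, and hence $U_\lambda\ge F-CG$. Therefore

$$-\frac1\beta\ln\mathbb Ee^{-\beta F}\ge\lim_{\lambda\to0}\Psi(\lambda)\ge\mathbb EF-C\,\mathbb EG.\qquad□$$

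**Proof of Theorem 2.** In (iii) we may assume $b=a$. Indeed, if $b<a$ we enlarge $b$. If $b>a$ we replace $(a,G)$ by $(b,aG/b)$, which preserves the hypotheses and the product $a\mathbb EG$. Dividing $F$, $G$ and $t$ by $a$, we may then assume $a=1$ in all three parts. Adding an arbitrarily small constant to $G$, we may also assume $m:=\mathbb EG>0$.

(i) Let $0<\beta<2$. Lemma 7 gives $S(\beta G)/\beta^2\le\frac12\mathbb E_{\beta G}G=\frac12\frac d{d\beta}\ln\mathbb Ee^{\beta G}$. Integrating (1) we recover the estimate $\ln\mathbb Ee^{\beta G}\le\beta m/(1-\beta/2)$ of Maurer (2006). By Lemma 7 and (2),

$$S(\beta F)\le\frac\beta2\mathbb E_{\beta F}[\beta G]\le\frac\beta2\left(S(\beta F)+\frac{\beta m}{1-\beta/2}\right).$$

Thus $S(\beta F)/\beta^2\le2m/(2-\beta)^2$, and integration of (1) gives

$$\ln\mathbb Ee^{\beta(F-\mathbb EF)}\le\frac{\beta^2m}{2-\beta}.$$

Markov's inequality with $\beta=2-2\sqrt{m/(m+t)}$ yields the first bound. The second follows from $(\sqrt{m+t}+\sqrt m)^2\le2(2m+t)$.

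The other two parts share a choice of $\beta$. Given $v>0$, put $\sigma=v/(v+t)$ and $\beta=1-\sigma^2$. From $\sigma\le1-\beta/2-\beta^2/8$ we get $(1+\sigma)^2/4\le1-\beta/2-\beta^2/16$, and so

$$\frac{1+\beta^2/16}{1-\beta/2}\le\frac4{(1+\sigma)^2}.$$

Suppose that for this $\beta$

$$\ln\mathbb Ee^{\beta(\mathbb EF-F)}\le\frac{v\beta^2}4\cdot\frac{1+\beta^2/16}{1-\beta/2}.\tag{6}$$

The right side is at most $v(1-\sigma)^2$, so Markov's inequality gives

$$\Pr\{\mathbb EF-F>t\}\le e^{v(1-\sigma)^2-\beta t}=e^{-t^2/(v+t)}.$$

(iii) Take $v=2m$, and $b=1$, $\nu=2$ in Proposition 11. Then

$$(1-\beta/2)\,C=\frac\beta2\left(1+\frac{\beta^2}{24(1-\beta/6)}\right)\le\frac\beta2\left(1+\frac{\beta^2}{20}\right)<1 .$$

So the proposition applies and gives (6).

(ii) Since $F$ is bounded, $\Delta_kF\le b$ for some $b$, and in any case $C\le\beta(1+3w)/4$.

If $t\le12m$, take $v=4m$ and $\nu=2$. Then $\beta\le15/16$, and

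$$(1-\beta/2)\,C\le\beta\left(1+\frac{\beta^2}{48(1-\beta/6)}\right)\le\beta\left(1+\frac{\beta^2}{40}\right)<1 .$$

Again Proposition 11 gives (6).

If $t>12m$, take instead $\beta=1$ and $\nu=3/2$. Then $w=24/7$ and $C\le79/28<3<2/(\nu-\beta)$. The deviation probability is therefore at most $e^{-(t-3m)}$. It remains to note that $(t-3m)(4m+t)=t^2+m(t-12m)\ge t^2$. □

**Proof of Proposition 3.** For an integer $M$ take $n=M^2$ Bernoulli variables of mean $1/M$, and let $N$ be their sum. As $M\to\infty$, the variable $(N-M)/\sqrt M$ converges in law to a standard normal $\xi$, and its fourth moments stay bounded. Fix $r>0$, let $N_1=\lceil M+M^{3/4}\rceil$ and put

$$F=G=\frac{T^2}{4N_1},\qquad T=\left(\min\{N,N_1\}-M+r\sqrt M\right)_+ .$$

If $N>N_1$, then $DG=0$. Otherwise only the $N$ coordinates equal to one contribute, each with $\Delta_kG\le T/(2N_1)$. So $DG\le G$, and for large $M$ all hypotheses of Theorem 1 hold with $a=1$.

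As $M\to\infty$, $G$ converges in law to $(r+\xi)_+^2/4$, and $\mathbb EG$ converges to the mean $m_r$ of this limit. The probabilities $\Pr\{G>s\mathbb EG\}$ for $s>1$, and $\Pr\{G<s\mathbb EG\}$ for $0<s<1$, converge to the corresponding normal tails at $2\sqrt{sm_r}-r$. As $r\to\infty$ we have $m_r\sim r^2/4$, so the logarithms of these tails are asymptotic to $-2m_r(\sqrt s-1)^2$.

The choice $s=1+u$ proves (i). The choice $s=1-u$ shows that a lower tail bound as in (ii) requires $u^2/(c_1+c_2u)\le2(1-\sqrt{1-u})^2$. Letting $u\to0$ gives $c_1\ge2$.

For the remaining assertion let $F=\sum_{j=1}^Nj^{-1/2}$ and $G=1/a$. Then $DF\le1=aG$ and $DG=0$ for every $a>0$. Letting $a\to0$ and $t\uparrow\mathbb EF$ in the supposed bound, we get $\Pr\{N=0\}\le\exp(-(\mathbb EF)^2/c_1)$. But $-\ln\Pr\{N=0\}\sim M$, while $F\ge2\sqrt N-2$ gives $(\mathbb EF)^2\ge(4-o(1))M$. Hence $c_1\ge4$. □

Without self-boundedness the envelope $G_L$ can be much larger than $G$. For Theorem 4 we therefore replace the supremum in (4) by an exponential average. For $\varepsilon\in[0,1]$ let

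$$P_\varepsilon(\mathbf x,\cdot)=\otimes_k\big((1-\varepsilon)\delta_{x_k}+\varepsilon\mu_k\big).$$

This kernel preserves $\mu$. With $f=e^F$, $\tau>0$ and $q=1+1/\tau$, define

$$A=\mathbb E(P_\varepsilon f)^{-1/\tau},\qquad\Phi(\varepsilon,\tau)=-\tau\ln A .$$

Then $\Phi(0,1)=-\ln\mathbb Ee^{-F}$ and $\Phi(1,\tau)=\ln\mathbb Ee^F$. On $\mathbf\Omega^2$ consider the probability measures

$$\pi_0(d\mathbf x,d\mathbf y)=\mu(d\mathbf x)P_\varepsilon(\mathbf x,d\mathbf y),\qquad d\pi=A^{-1}(P_\varepsilon f(\mathbf x))^{-q}f(\mathbf y)\,d\pi_0,$$

and set $\mathcal D=\int DF(\mathbf y)\,d\pi$.

**Proposition 12.** *For $\varepsilon\in(0,1)$ we have $\partial_\varepsilon\Phi\le q^2\chi(\varepsilon)\,\mathcal D$.*

*Proof.* Let $\mathbb E^{(k)}$ denote integration over the $k$-th coordinate. Let $P^{(k)}$ act like $P_\varepsilon$ on the other coordinates and leave the $k$-th fixed. With $V=(P_\varepsilon f)^{-q}$ and $h_k=P^{(k)}f$,

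$$\partial_\varepsilon\Phi=A^{-1}\sum_k\mathbb E\big[V\,(\mathbb E^{(k)}h_k-h_k)\big].\tag{7}$$

Fix $k$ and all the other coordinates, and regard $h=h_k$ and $V=((1-\varepsilon)h+\varepsilon\mathbb E^{(k)}h)^{-q}$ as functions on $\Omega_k$. Then

$$\mathbb E^{(k)}\big[V(\mathbb E^{(k)}h-h)\big]=\iint_{h(z)>h(z')}\big(h(z)-h(z')\big)\big(V(z')-V(z)\big)\,d\mu_k(z)\,d\mu_k(z').\tag{8}$$

On the domain of integration put $\ell=\ln(h(z)/h(z'))$ and $Q=V(z')/V(z)$. We have $1\le Q\le e^{q\ell}$, so Lemma 10 bounds the integrand by

$$q^2\chi(\varepsilon)\,\ell^2h(z)\big((1-\varepsilon)V(z)+\varepsilon V(z')\big).$$

Write $\langle u\rangle=P^{(k)}(fu)(z)/h(z)$, which is an average of $u$. Since $F(\mathbf y_{z',k})\ge F(\mathbf y)-\Delta_kF(\mathbf y)$, Jensen's inequality gives

$$e^{-\ell}\ge\langle e^{-\Delta_kF}\rangle\ge e^{-\langle\Delta_kF\rangle}.$$

Thus $\ell^2\le\langle(\Delta_kF)^2\rangle$. In other words $\ell^2h(z)\le\rho(z)$, where $\rho=P^{(k)}(f(\Delta_kF)^2)$. Extending the integral to all pairs $(z,z')$, we find that (8) is at most

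$$q^2\chi(\varepsilon)\,\mathbb E^{(k)}\big[V\big((1-\varepsilon)\rho+\varepsilon\mathbb E^{(k)}\rho\big)\big]=q^2\chi(\varepsilon)\,\mathbb E^{(k)}\big[V\,P_\varepsilon(f(\Delta_kF)^2)\big].$$

Insert this in (7) and sum over $k$. □

**Proof of Theorem 4.** (i) Let $H=S(-\tau^{-1}\ln P_\varepsilon f)$ and $\Lambda=\ln\mathbb Ee^{13DF}\ge0$. By (1), $\partial_\tau\Phi=H$.

The first marginal of $\pi$ has relative entropy $H$ with respect to $\mu$. Given $\mathbf x$, the law of $\mathbf y$ under $\pi$ is the product measure $P_\varepsilon(\mathbf x,\cdot)$ tilted by $F$. The chain rule for relative entropy, together with Lemma 7 for that product measure, gives $KL(\pi,\pi_0)\le H+\mathcal D/2$. The second marginal of $\pi_0$ is $\mu$, so (2) yields $13\mathcal D\le H+\mathcal D/2+\Lambda$. By Proposition 12,

$$\partial_\varepsilon\Phi\le\tfrac2{25}\,q^2\chi(\varepsilon)\,(\partial_\tau\Phi+\Lambda).\tag{9}$$

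Define $\tau(\varepsilon)\in(0,1]$ by

$$\int_{\tau(\varepsilon)}^1\frac{r^2}{(1+r)^2}\,dr=\frac2{25}\int_0^\varepsilon\chi .$$

This is possible for all $\varepsilon\in[0,1]$, because

$$\tfrac4{25}\ln2<0.111<\tfrac32-2\ln2=\int_0^1\frac{r^2}{(1+r)^2}\,dr .$$

We have $\tau(0)=1$ and $\tau'=-\frac2{25}q^2\chi$. By (9), the continuous function $\Phi(\varepsilon,\tau(\varepsilon))+\tau(\varepsilon)\Lambda$ is nonincreasing on $[0,1]$. Comparing its end values gives

$$\ln\mathbb Ee^F+\tau(1)\Lambda\le-\ln\mathbb Ee^{-F}+\Lambda,$$

which proves (i).

(ii) Let $K=48e^{16}$. We first show that, under any product measure, every $u:\mathbf\Omega\to[0,1]$ satisfies

$$\Pr\{u=0\}\Pr\{u=1\}\le e^{-2p}+\mathbb E(Kp\,Du)^{p/2}.\tag{10}$$

We may assume $Kp\|Du\|_{p/2}\le1$, since otherwise the right side exceeds one. Use Proposition 12 for the function $4pu$, with $\tau=1$. Here $d\pi/d\pi_0\le e^{8p}$, so Jensen's inequality gives

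$$\mathcal D\le16p^2\big(e^{8p}\,\mathbb E(Du)^{p/2}\big)^{2/p}\le p/3 .$$

Integrating in $\varepsilon$ we obtain $\ln(\mathbb Ee^{4pu}\,\mathbb Ee^{-4pu})\le(8\ln2)p/3\le2p$. The product inside the logarithm is at least $e^{4p}\Pr\{u=1\}\Pr\{u=0\}$, and (10) follows.

To pass to moments we combine dyadic truncation with a stopping argument in the style of Burkholder and Gundy (1970). Let $M$ be a median of $F$, fix a sign $s=\pm1$, and put $B_j=\{s(F-M)>2^j\}$ for $j\in\mathbb Z$. Let $u_j$ be the nondecreasing function of $F$ which rises linearly from $0$ to $1$ on the interval with endpoints $M+s2^j$ and $M+s2^{j+1}$, and is constant on either side. These intervals do not overlap, so $\sum_j2^j\Delta_ku_j\le\Delta_kF$. Since $p\ge2$, it follows that

$$\sum_j2^{jp}(Du_j)^{p/2}\le(DF)^{p/2}.\tag{11}$$

Realize each coordinate as a function of its own infinite sequence of fair bits. Reveal the bits one at a time, cycling through the coordinates, and stop as soon as the conditional probability of $B_j$ exceeds $1/4$. This probability starts at no more than $1/2$ and can at most double in one step, so it is at most $1/2$ when we stop. By martingale convergence we stop almost surely on $B_j$. The probability of ever stopping is at most $4\Pr B_j$.

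Given the bits revealed on stopping, the coordinates are still independent, so (10) applies conditionally. The function $u_j$ takes one of the values $0,1$ on $B_{j+1}$, and the other on the complement of $B_j$. Averaging over the stopped histories gives

$$\Pr B_{j+1}\le8e^{-2p}\Pr B_j+2\,\mathbb E(Kp\,Du_j)^{p/2}.$$

The sum $\Sigma=\sum_j2^{jp}\Pr B_j$ is finite because $F$ is bounded. Multiply the last inequality by $2^{(j+1)p}$, sum over $j$, and use (11) and $8(2e^{-2})^p<2/3$. This gives $\Sigma\le6\cdot2^p\,\mathbb E(Kp\,DF)^{p/2}$. Finally, $\mathbb E(s(F-M))_+^p\le2^p\Sigma$ for either sign, and $\|F-\mathbb EF\|_p\le2\|F-M\|_p$. □

**Proof of Corollary 5.** Put $m=\mathbb EG$ and $x=a\ln(2/\delta)$. By Theorem 2, applied to the pairs $(F,G)$ and $(G,G)$, each of the inequalities

$$F-\mathbb EF\le\sqrt{2mx}+x/2,\qquad\mathbb EF-F\le2\sqrt{mx}+x,\qquad m-G\le2\sqrt{mx}+x$$

fails with probability at most $\delta/2$. The third implies $\sqrt m\le\sqrt G+(1+\sqrt2)\sqrt x$. Substitute this in the first two, and use $5/2+\sqrt2<4$ and $3+2\sqrt2<6$. □

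**Proof of Theorem 6.** Write $(M\mathbf x)_k=\sum_jM_{kj}x_j$. If $M$ attains the maximum in $Z(\mathbf x)$, then

$$Z(\mathbf x)-Z(\mathbf x_{z,k})\le2\langle x_k-z,(M\mathbf x)_k\rangle\le4\|(M\mathbf x)_k\|,$$

so $DZ\le16Y$. If $M$ attains the maximum in $Y(\mathbf x)$, convexity gives

$$Y(\mathbf x)-Y(\mathbf x_{z,k})\le2\langle x_k-z,(M^2\mathbf x)_k\rangle\le4\|(M^2\mathbf x)_k\|.$$

Since $\|M\|\le1$, we get $DY\le16Y$. Now apply Theorem 2 with $a=16$. □

We have not carried over the application to intermediate Gram eigenvalues in Maurer (2010). It uses the inequality $D\lambda_d\le4\lambda_{\max}$ from Proposition 11 there, which fails for $d\ge5$: at $n=d$ orthonormal vectors, $\lambda_{\max}=1$ and $D\lambda_d=d$.
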